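\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage[shortlabels]{enumitem}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}[definition]{Algorithm}
\newtheorem{assumption}[definition]{Assumption}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Trp}{\mathsf{T}}
\newcommand{\minimize}{\operatornamewithlimits{minimize}}
\newcommand{\va}{\mathbf{a}}\newcommand{\vb}{\mathbf{b}}\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}\newcommand{\vg}{\mathbf{g}}\newcommand{\vh}{\mathbf{h}}
\newcommand{\vq}{\mathbf{q}}\newcommand{\vs}{\mathbf{s}}\newcommand{\vu}{\mathbf{u}}
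\newcommand{\vv}{\mathbf{v}}\newcommand{\vw}{\mathbf{w}}\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}\newcommand{\vz}{\mathbf{z}}
\newcommand{\mA}{\mathbf{A}}\newcommand{\mB}{\mathbf{B}}\newcommand{\mE}{\mathbf{E}}
\newcommand{\mF}{\mathbf{F}}\newcommand{\mH}{\mathbf{H}}\newcommand{\mI}{\mathbf{I}}
\newcommand{\mP}{\boldsymbol{\Pi}}
\newcommand{\Bh}{\hat{\mathbf{B}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bfseries\scshape Acceleration of Limited Memory Quasi-Newton Methods by Slowly Decreasing Regularization in Convex Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{\abstractname.}
We show that a limited memory quasi-Newton method can attain the worst-case rate of the conjugate gradient method with unit steps and no added momentum term. It suffices to decrease a regularization parameter slowly and to reset the parameter and the memory when a computable test calls for it. The initial matrix is a fixed, sufficiently large multiple of a known bound on the Hessian. The result covers L-BFGS with regularized secant pairs and regularized L-PSB, for every memory size $m$. On quadratics with condition number $\kappa$, the gradient norm falls below $\tau$ within $O((\sqrt{\kappa}+m^4)\log(1/\tau))$ iterations, in any dimension. The same rate holds after an initial phase for all twice continuously differentiable, strongly convex functions with bounded Hessian. For convex quasi-self-concordant functions with bounded Hessian and bounded level sets, we obtain the global rate $O(1/k^2)$. The proofs rest on a monotone quantity which links each step to the next gradient. For these methods, it supplies a rigorous relation between successive search directions of the kind suggested by Kanzow and Steck.
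\par\addvspace{\baselineskip}}

\section{Introduction}

We study the unconstrained problem
\begin{equation*}
    \minimize_{\vx\in\R^n}\, f(\vx)
\end{equation*}
for a smooth convex function $f$ and large $n$. A \emph{limited memory quasi-Newton method} keeps the $m$ most recent pairs
\begin{equation*}
    \vs_k:=\vx_{k+1}-\vx_k,\qquad \vy_k:=\nabla f(\vx_{k+1})-\nabla f(\vx_k)
\end{equation*}
and builds a model of the Hessian from them. The best known example is L-BFGS \cite{Nocedal1980,Liu1989}. In a \emph{regularized} method of this type, the step solves
\begin{equation}\label{Eq:Step}
    \Bh_k\vd_k=-\nabla f(\vx_k),
\end{equation}
where $\Bh_k$ approximates $\nabla^2 f(\vx_k)+\mu_k\mI$. The parameter $\mu_k>0$ takes the place of a line search \cite{Kanzow2023,Tankaria2022}.

On a strictly convex quadratic, and with exact line searches, BFGS and L-BFGS reproduce the conjugate gradient (CG) method \cite{Nazareth1979,Nocedal1980}. They then reduce the error by a fixed factor in $O(\sqrt\kappa)$ iterations, where $\kappa$ is the condition number, whereas the gradient method needs order $\kappa$. This argument depends on orthogonality relations which are lost when unit steps are taken. The standard analysis of L-BFGS \cite{Liu1989} uses bounds on the eigenvalues of the matrices instead, and its rate is no better than that of the gradient method.

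Kanzow and Steck \cite[Sec.~5.1]{Kanzow2023} found experimentally that regularized L-BFGS works best if $\mu_k$ is raised abruptly when necessary and is otherwise changed with restraint. They suggested that such a policy preserves a generalized form of conjugacy between successive directions, and they noted that they had no rigorous definition of this property. They also asked for quantitative convergence results.

This paper addresses both points. We exhibit a scalar $\Gamma_k$, computed from the newest pair and the current gradient, which cannot increase as long as $\mu_k$ and the Hessian change slowly and the gradient norm has not yet been halved. Here, ``slowly'' still allows $1/\mu_k$ to grow linearly in $k$. The steps therefore become longer and longer while satisfying a uniform angle condition, and this produces acceleration.

To state the consequences, let $f$ be convex, twice continuously differentiable, and bounded below, with $\nabla^2f\preceq L\mI$. Let $N(\tau)$ be the number of iterations our algorithm needs to stop with a gradient of norm at most $\tau$. Put $\delta_0:=f(\vx_0)-\inf f$ and $\ell_\tau:=\ln(2\|\nabla f(\vx_0)\|/\tau)$. For L-BFGS with regularized secant pairs, and for the regularized limited memory Powell-symmetric-Broyden method (L-PSB), we prove the following (Theorem~\ref{Thm:Main}).
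\begin{itemize}
\item For quadratics, $N(\tau)=O(\sqrt{L\delta_0}/\tau+m^4\ell_\tau)$. If $\nabla^2f\succeq\lambda\mI$ with $\lambda>0$, and $\kappa:=L/\lambda$, then
\begin{equation*}
    N(\tau)=O\big((\sqrt\kappa+m^4)\,\ell_\tau\big).
\end{equation*}
The terms which do not involve $m$ have the optimal order for deterministic first-order methods in high dimension \cite{Carmon2021,Nesterov2018}.
\item The second bound holds for every $\lambda$-strongly convex $f$, up to an additive term independent of $\tau$. This term is explicit if the Hessian is Lipschitz continuous.
\item If $f$ is quasi-self-concordant and has bounded level sets, then $f(\vx_k)-\inf f$ is at most a constant times $1/k^2$. The constant is polynomial in $m$ and independent of $n$. Logistic regression and log-sum-exp objectives are quasi-self-concordant.
\end{itemize}
An iteration requires one gradient and one solution of \eqref{Eq:Step}. No function values are used, and $L$ is the only problem constant the algorithm needs. It differs from the implementations in \cite{Kanzow2023} in three respects: the initial matrix is a fixed multiple of $L\mI$, the ratio test is replaced by a test on $\Gamma_k$, and the memory is emptied whenever $\mu_k$ is reset. The resets are not tied to $m$, and between them the memory is an ordinary sliding window.

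Accelerated rates are known for other quasi-Newton algorithms. The methods in \cite{Kamzolov2023,Scieur2023,Jiang2023,Mokhtari2026} embed the Hessian model in an outer scheme of Nesterov or Monteiro--Svaiter type, which supplies the extrapolation. For full memory BFGS with a line search, complexity bounds on convex functions are given in \cite{Ding2026}, and an accelerated bound for a class of linear predictor objectives is reported in \cite{Tyurin2026}. For limited memory methods, recent results include linear convergence of a globalized L-BFGS method \cite{Mannel2024} and rates under the Kurdyka--{\L}ojasiewicz property \cite{vomDahl2026}. A greedy variant converges superlinearly under a condition on the approximation error \cite{Gao2023}. We have not found in this literature an accelerated rate on convex problems for a sliding window of fixed length without exact line searches or outer acceleration.

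Section~\ref{Sec:Method} motivates and states the algorithm. Section~\ref{Sec:Conv} analyzes it under one structural assumption on the matrices. Section~\ref{Sec:Matrices} verifies this assumption for concrete updates and collects the resulting bounds. Section~\ref{Sec:Final} discusses what remains open.

\subsubsection*{Notation}

Vectors and matrices are set in boldface, $\|\cdot\|$ is the Euclidean or spectral norm, and $\vg_k:=\nabla f(\vx_k)$. The letter $C$ and the constants implied by $O(\cdot)$ are absolute. In particular, they do not depend on $f$, $n$, or $m$. We assume throughout that $\vg_0\ne0$ and $0<\tau<\|\vg_0\|$.

\section{Regularized Quasi-Newton Methods}\label{Sec:Method}

Fix $\gamma>0$. A limited memory update with initial matrix $\gamma\mI$ can be regularized in two ways \cite[Sec.~4]{Kanzow2023}. The \emph{additive} form builds $\mB_k$ from the stored pairs and sets $\Bh_k:=\mB_k+\mu_k\mI$. The \emph{secant} form \cite{Tankaria2022} starts from $(\gamma+\mu_k)\mI$ and applies the update to the pairs $(\vs_i,\vy_i+\mu_k\vs_i)$. In both cases,
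\begin{equation}\label{Eq:Secant}
    \Bh_k\vs_{k-1}=\vy_{k-1}+\mu_k\vs_{k-1}.
\end{equation}

\subsection{Mathematical Motivation}

Let $(\vs,\vy)$ be the newest pair and $\vg$ the gradient at its end point. The direction of the step, the slope, and the curvature along it are
\begin{equation}\label{Eq:usr}
    \vu:=\frac{\vs}{\|\vs\|},\qquad \sigma:=-\vg^\Trp\vu,\qquad r:=\frac{\vy^\Trp\vs}{\|\vs\|^2}.
\end{equation}
The central quantity of this paper is
\begin{equation}\label{Eq:Gamma}
    \Gamma(\vs,\vy,\vg,\mu):=\frac{\|\vg\|^2}{\sigma}+\frac{\gamma\sigma r}{\mu^2}\quad\text{if }\sigma>0,
\end{equation}
with $\Gamma:=+\infty$ if $\sigma\le0$. Let $\mP:=\mI-\vu\vu^\Trp$. For $\sigma>0$, we have
\begin{equation}\label{Eq:XY}
    \Gamma=\sigma(1+X+Y),\qquad\text{where}\quad X:=\frac{\|\mP\vg\|^2}{\sigma^2},\quad Y:=\frac{\gamma r}{\mu^2}.
\end{equation}
Here $X$ is the squared tangent of the angle between $\vs$ and $-\vg$, and $Y$ compares the curvature with $\mu^2/\gamma$.

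The following heuristic explains the definition; the proofs do not rely on it. Let $f$ be quadratic with Hessian $\mH$, and let $\eps:=\mu/\gamma$ be small. By \eqref{Eq:Secant}, the matrix $\Bh$ acts roughly as $\mu$ along $\vu$ if $r\ll\mu$. If it acts roughly as $\gamma$ on the orthogonal complement, the step is close to $(\sigma/\mu)\vu-\gamma^{-1}\mP\vg$. This suggests the differential equations
\begin{equation*}
    \dot\vu=-\frac{\eps}{\sigma}\mP\vg,\qquad \dot\vg=\frac{\sigma}{\mu}\mH\vu .
\end{equation*}
When \eqref{Eq:Gamma} is differentiated along this flow, the two terms containing $\vu^\Trp\mH\mP\vg$ cancel. For constant $\mu$, the result is
\begin{equation*}
    \dot\Gamma=-\eps\sigma\big[(X-Y)^2+X+Y\big].
\end{equation*}
Part of the term $-\eps\sigma Y$ can be spent on lowering $\mu$ by a relative amount of order $\eps$. This is the same as adding a constant multiple of $1/\gamma$ to $1/\mu$ in each iteration. Until the gradient norm has dropped substantially, $k$ steps should then decrease $f$ by about $k^2\|\vg\|^2/\gamma$, compared to $k\|\vg\|^2/\gamma$ for the gradient method.

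Several ingredients have precedents. The link between memoryless BFGS and CG goes back to Shanno \cite{Shanno1978}. The ratio $\eps$, which will decay like $1/k$, plays the role of the vanishing damping in Nesterov's method \cite{Su2016}. Adaptive resets are common in accelerated methods \cite{ODonoghue2015}. Finally, the product of the two terms in \eqref{Eq:Gamma} is proportional to $\|\vg\|^2r$, which is Joachimsthal's classical first integral of the geodesic flow on an ellipsoid.

\subsection{Basic Algorithm}

We write $\Gamma_k:=\Gamma(\vs_{k-1},\vy_{k-1},\vg_k,\mu_k)$ and denote the corresponding slope by $\sigma_k$.

\begin{algorithm}[Slowly decreasing regularization]\label{Alg}\leavevmode\\
Choose $\vx_0\in\R^n$, a memory size $m\ge1$, and parameters $\gamma,\mu_{\max}>0$. Set $k:=0$.
\begin{enumerate}[topsep=1ex,parsep=0ex,leftmargin=*,label=\textbf{Step~\arabic*.}]
\item \textbf{(Reset)} If $\|\vg_k\|\le\tau$, stop. Otherwise, put
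\begin{equation*}
    G:=\|\vg_k\|,\qquad \vx_{k+1}:=\vx_k-\frac{\vg_k}{\gamma+\mu_{\max}},\qquad \mu_{k+1}:=\mu_{\max},
\end{equation*}
and let the memory consist of $(\vs_k,\vy_k)$ alone. Set $k\leftarrow k+1$. If $\Gamma_k>2G$, repeat Step~1.
\item \textbf{(Step computation)} If $\|\vg_k\|<G/2$, go to Step~1. Otherwise, form $\Bh_k$ from the memory and $\mu_k$, solve \eqref{Eq:Step}, and define
\begin{equation*}
    \vg^+:=\nabla f(\vx_k+\vd_k),\qquad \frac1{\mu^+}:=\frac1{\mu_k}+\frac1{4\gamma},\qquad
    \Gamma^+:=\Gamma(\vd_k,\vg^+-\vg_k,\vg^+,\mu^+).
\end{equation*}
\item \textbf{(Variable update)}

\textbf{Step~3u ($\Gamma^+>2G$).} Put $\vx_{k+1}:=\vx_k$, set $k\leftarrow k+1$, and go to Step~1.

\textbf{Step~3s ($\Gamma^+\le2G$).} Put $\vx_{k+1}:=\vx_k+\vd_k$ and $\mu_{k+1}:=\mu^+$. Store $(\vs_k,\vy_k)$ and keep the $m$ newest pairs. Set $k\leftarrow k+1$ and go to Step~2.
\end{enumerate}
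\end{algorithm}

The iterations from one visit of Step~1 to the next form a \emph{cycle}, and $G$ is its \emph{reference norm}. A cycle consists of one gradient step followed by \emph{quasi-Newton iterations}, in which \eqref{Eq:Step} is solved. These are \emph{successful} or \emph{unsuccessful} according to Step~3. The number $N(\tau)$ is the value of $k$ at termination. The iterates do not depend on $\tau$, and statements about the whole sequence $\{\vx_k\}$ refer to the algorithm without the stopping test.

\section{General Convergence Analysis}\label{Sec:Conv}

The following two assumptions are in force throughout this section.

\begin{assumption}[Objective]\label{Asm:f}
The function $f$ is convex, twice continuously differentiable, and bounded below, and $\nabla^2f(\vx)\preceq L\mI$ for all $\vx$.
\end{assumption}

Every pair then satisfies $\vy=\mH\vs$, where $\mH$ is the mean of the Hessian over the step. Since $0\preceq\mH\preceq L\mI$,
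\begin{equation}\label{Eq:Pair}
    \|\vy\|^2\le L\,\vy^\Trp\vs\qquad\text{and}\qquad(\vy^\Trp\vz)^2\le(\vy^\Trp\vs)(\vz^\Trp\mH\vz)\quad\text{for all }\vz\in\R^n.
\end{equation}

The assumption on the matrices only concerns nearly parallel steps with small curvature. Call a nonempty list of at most $m$ pairs $(\vs_i,\vy_i)$, $\vs_i\ne0$, \emph{$\mu$-coherent} if it has the following properties:
\begin{itemize}[nosep]
\item $\|\vy_i\|\le\mu\|\vs_i\|$ for all $i$, and $\vy_i^\Trp\vs_i>0$ unless $\vy_i=0$;
\item the unit vectors $\vs_i/\|\vs_i\|$ of consecutive pairs differ by at most $8\mu/\gamma$ in norm.
\end{itemize}

\begin{assumption}[Matrices]\label{Asm:B}
There is a number $K\ge m$ with the following property. If the memory is $\mu$-coherent with newest pair $(\vs,\vy)$, and if $K\mu\le\gamma$, then $\Bh$ is well-defined and symmetric, $\Bh\vs=\vy+\mu\vs$, and
\begin{equation}\label{Eq:AsmB}
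    \|\mP(\Bh-\gamma\mI)\vz\|\le K\mu\|\vz\|+\frac{\|\vy\|\,|\vy^\Trp\vz|}{\vy^\Trp\vs}\qquad\text{for all }\vz\perp\vs .
\end{equation}
The last term is understood as zero if $\vy=0$.
\end{assumption}

The parameters of the algorithm are required to satisfy
\begin{equation}\label{Eq:Param}
    \gamma\ge\frac{L}{\vartheta^2}\qquad\text{and}\qquad p:=\frac{\gamma}{\mu_{\max}}\ge\frac{K^2}{\vartheta}.
\end{equation}
Here $\vartheta\in(0,1/8]$ is an absolute constant, which will be fixed after Theorem~\ref{Thm:Mono}. Until then, the constants in $O(\cdot)$ do not depend on $\vartheta$. We begin with the first step of a cycle.

\begin{lemma}[Gradient step]\label{Lem:Grad}
Let iteration $k$ be a gradient step with reference norm $G$. Then $0<\|\vg_{k+1}\|\le G$ and $f(\vx_k)-f(\vx_{k+1})\ge G^2/(4\gamma)$. If $\Gamma_{k+1}>2G$, then $\|\vg_{k+1}\|\le G\exp(-1/(4p^2))$.
\end{lemma}
\begin{proof}
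Let $\hat\gamma:=\gamma+\mu_{\max}\in[\gamma,2\gamma]$, and let $r\in[0,L]$ be the curvature along $\vs_k=-\vg_k/\hat\gamma$. Then $\sigma_{k+1}=G(1-r/\hat\gamma)\in[G/2,G]$. By \eqref{Eq:Pair},
\begin{equation*}
    \|\vg_{k+1}\|^2\le G^2\Big(1-\frac{2r}{\hat\gamma}+\frac{Lr}{\hat\gamma^2}\Big)\le G^2\Big(1-\frac r{\hat\gamma}\Big)=G\sigma_{k+1}.
\end{equation*}
Convexity gives $f(\vx_k)-f(\vx_{k+1})\ge\sigma_{k+1}\|\vs_k\|\ge G^2/(4\gamma)$. Moreover, $\Gamma_{k+1}\le G(1+\gamma r/\mu_{\max}^2)$. Thus $\Gamma_{k+1}>2G$ forces $r>\gamma/p^2$, and then $\|\vg_{k+1}\|^2\le G^2(1-1/(2p^2))$.
\end{proof}

Now consider a quasi-Newton iteration $k$. We apply the notation \eqref{Eq:usr}, \eqref{Eq:XY} to $(\vs_{k-1},\vy_{k-1},\vg_k,\mu_k)$ and drop the index. The tests in the algorithm guarantee $\Gamma\le2G$ and $\|\vg\|\ge G/2$. Since $\sigma\le\|\vg\|\le\|\vg\|^2/\sigma\le\Gamma$, it follows that
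\begin{equation}\label{Eq:Regime}
    G/8\le\sigma\le\|\vg\|\le2G\qquad\text{and}\qquad X+Y\le15 .
\end{equation}
Let $\mH$ be the mean Hessian over $[\vx_{k-1},\vx_k]$, and put $\mA:=\mH/\mu$ and $\eps:=\mu/\gamma$. By \eqref{Eq:Param},
\begin{equation}\label{Eq:Small}
    \eps\le K\eps\le K^2\eps\le\vartheta,\qquad\|\eps\mA\|\le\vartheta^2,\qquad\vu^\Trp\mA\vu=\eps Y,\qquad\|\mA\vu\|^2\le\vartheta^2Y .
\end{equation}

\begin{lemma}[Well-definedness]\label{Lem:Step}
Let $\vartheta$ be sufficiently small. In every quasi-Newton iteration, the memory is $\mu$-coherent, $\Bh$ is positive definite, and
\begin{equation}\label{Eq:Shape}
    \vd=\frac{\sigma t}{\mu}(\vu+\eps\vz)\qquad\text{with}\quad t\in[\tfrac12,2],\quad\vz\perp\vu,\quad\|\vz\|\le4 .
\end{equation}
In particular, $G/(16\mu)\le\|\vd\|\le5G/\mu$ and $\big\|\vd/\|\vd\|-\vu\big\|\le4\eps$.
\end{lemma}
\begin{proof}
We use induction within a cycle. If the pair with index $i$ is in the memory, then $k-m\le i\le k-1$, and $i+1$ is a quasi-Newton iteration of the same cycle. The update of the parameter gives
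\begin{equation*}
    \frac{\mu_{i+1}}{\mu_k}=1+(k-i-1)\frac{\mu_{i+1}}{4\gamma}\le1+\frac{m}{4p}\le2 .
\end{equation*}
By \eqref{Eq:Pair} and the bound $Y\le15$ in iteration $i+1$, we have $\|\vy_i\|^2\le15\vartheta^2\mu_{i+1}^2\|\vs_i\|^2\le\mu_k^2\|\vs_i\|^2$. If $i+1<k$, the induction hypothesis shows that the directions of $\vs_i$ and $\vs_{i+1}$ differ by at most $4\mu_{i+1}/\gamma\le8\mu_k/\gamma$. Hence the memory is $\mu_k$-coherent, and Assumption~\ref{Asm:B} applies.

Put $\mF:=\gamma^{-1}\mP\Bh$. The secant equation and symmetry yield, for any $\vz\perp\vu$,
\begin{equation}\label{Eq:Blocks}
    \Bh\vu=\mu(\vu+\mA\vu),\qquad\Bh\vz=\mu(\vz^\Trp\mA\vu)\vu+\gamma\mF\vz .
\end{equation}
By \eqref{Eq:Pair}, the last term in \eqref{Eq:AsmB} is at most $(L\,\vz^\Trp\mH\vz)^{1/2}$. Therefore
\begin{equation}\label{Eq:F}
    \|\mF\vz-\vz\|\le K\eps\|\vz\|+\vartheta\,(\eps\,\vz^\Trp\mA\vz)^{1/2}\le2\vartheta\|\vz\| .
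\end{equation}
As $\|\mA\vu\|\le4\vartheta\le1/2$ and $(1-2\vartheta)\gamma\ge\mu$, we get
$(\alpha\vu+\vz)^\Trp\Bh(\alpha\vu+\vz)\ge\mu(\alpha^2-|\alpha|\|\vz\|+\|\vz\|^2)$ for all $\alpha\in\R$. Thus $\Bh$ is positive definite.

Write $\vd=(\sigma/\mu)(t\vu+\eps\tilde\vz)$ with $\tilde\vz\perp\vu$. By \eqref{Eq:Blocks}, equation \eqref{Eq:Step} splits into
\begin{equation*}
    t(1+\eps Y)+\eps\,\tilde\vz^\Trp\mA\vu=1,\qquad\mF\tilde\vz+t\,\mP\mA\vu=-\mP\vg/\sigma .
\end{equation*}
Hence $|t-1|\le15\vartheta|t|+4\vartheta^2\|\tilde\vz\|$ and $(1-2\vartheta)\|\tilde\vz\|\le\sqrt{15}+4\vartheta|t|$. For small $\vartheta$, these inequalities imply $t=1+O(\vartheta)$ and $\|\tilde\vz\|\le\sqrt{15}+O(\vartheta)$. This proves \eqref{Eq:Shape} with $\vz:=\tilde\vz/t$. The bounds on $\|\vd\|$ follow from \eqref{Eq:Regime}. The last claim holds because the angle between $\vd$ and $\vu$ has tangent $\eps\|\vz\|$.
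\end{proof}

The next result is the core of the paper. It makes the heuristic from Section~\ref{Sec:Method} rigorous. Note that $\|\mA\|$ may be as large as $\vartheta^2/\eps$, so the terms containing $\mA$ cannot all be treated as discretization errors.

\begin{theorem}[Monotonicity]\label{Thm:Mono}
Let $\vartheta$ be sufficiently small. Consider a quasi-Newton iteration, and let $\mH^+$ be the mean Hessian over $[\vx_k,\vx_k+\vd_k]$. If
\begin{equation}\label{Eq:Drift}
    -2\vartheta\eps\,\mH\preceq\mH^+-\mH\preceq2\vartheta\eps\,\mH,
\end{equation}
then $\Gamma^+\le\Gamma_k$, and the iteration is successful. For quadratic $f$, this applies to every quasi-Newton iteration.
\end{theorem}
\begin{proof}
Take $t$ and $\vz$ from \eqref{Eq:Shape}, and define
\begin{gather*}
    \vv:=\vu+\eps\vz,\qquad\vq:=\mF\vz,\qquad\ve:=\vq-\vz,\qquad\mE:=(\mH^+-\mH)/\mu,\\
    \xi:=1+\eps\,\vz^\Trp\mA\vu,\qquad\vh:=\xi\vu+\vq .
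\end{gather*}
From \eqref{Eq:Step}, \eqref{Eq:Blocks}, and $\vg^+=\vg+\sigma t(\mA+\mE)\vv$, we obtain the exact identities
\begin{equation}\label{Eq:Exact}
    -\frac{\vg}{\sigma t}=\vh+\mA\vu,\qquad-\frac{\vg^+}{\sigma t}=\vh-\eps\mA\vz-\mE\vv,\qquad\frac1t=\xi+\eps Y .
\end{equation}

\emph{Sizes of the terms.} Let
\begin{equation*}
    Q:=\|\vz\|^2,\qquad T:=\eps\,\vz^\Trp\mA\vz,\qquad W:=Q+Y\le31 .
\end{equation*}
We write $a\simeq b$ if $a-b=O(\vartheta\eps W)$. Since $\eps\le\vartheta$, any term of size $O(\eps^2W)$ is $\simeq0$. By \eqref{Eq:Small} and \eqref{Eq:F},
\begin{equation}\label{Eq:Sizes}
    0\le T\le\vartheta^2Q,\qquad\|\eps\mA\vz\|^2\le\vartheta^2T,\qquad\|\ve\|^2\le2\vartheta\eps Q+2\vartheta^2T,\qquad\|\ve\|\le2\vartheta\sqrt Q .
\end{equation}
Together with $\|\mA\vu\|\le\vartheta\sqrt Y$, this shows that each of
\begin{equation*}
    \|\mA\vu\|^2,\quad\vz^\Trp\mA\vu,\quad\vq^\Trp\mA\vu,\quad T,\quad\|\vq\|^2-Q,\quad\vq^\Trp\vz-Q
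\end{equation*}
is $O(\vartheta W)$. Consequently,
\begin{equation}\label{Eq:t}
    \xi\simeq1,\qquad\|\vv\|\simeq1,\qquad\frac1t\simeq1+\eps Y,\qquad t\simeq1-\eps Y,\qquad\|\vh\|^2=1+Q+O(\vartheta W),
\end{equation}
and
\begin{equation}\label{Eq:vAv}
    \eps^{-1}\vv^\Trp\mA\vv=Y+2\vz^\Trp\mA\vu+T=Y+O(\vartheta W).
\end{equation}
Condition \eqref{Eq:Drift} implies $|\va^\Trp\mE\vv|\le2\vartheta\eps(\va^\Trp\mA\va)^{1/2}(\vv^\Trp\mA\vv)^{1/2}$ for all $\va\in\R^n$. We apply this with $\va=\vu$, with $\va=\vv$, and with an arbitrary unit vector. Using \eqref{Eq:Small} and \eqref{Eq:vAv}, we get
\begin{equation}\label{Eq:E}
    \vu^\Trp\mE\vv=O(\vartheta\eps^2W),\qquad\vv^\Trp\mE\vv=O(\vartheta\eps^2W),\qquad\|\mE\vv\|=O(\vartheta\eps\sqrt W).
\end{equation}

\emph{Gradient norms.} Let $P:=\|\vg\|^2/(\sigma t)^2$ and $P^+:=\|\vg^+\|^2/(\sigma t)^2$. The vectors $\vq$ and $\eps\mA\vz$ have norm $O(\sqrt W)$. By \eqref{Eq:E}, all terms containing $\mE$ in the expansion of $P^+$ are therefore $\simeq0$. Hence \eqref{Eq:Exact} gives
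\begin{align}
    P&\simeq\|\vh\|^2+2\eps Y+2\vq^\Trp\mA\vu+\|\mA\vu\|^2,\label{Eq:P}\\
    P^+&\simeq\|\vh\|^2-2T-2\eps\,\ve^\Trp\mA\vz+\|\eps\mA\vz\|^2.\label{Eq:Pplus}
\end{align}
In particular, both $P$ and $P^+$ equal $1+Q+O(\vartheta W)$.

\emph{New slope and curvature.} The slope at the trial point is $\sigma^+=-\vv^\Trp\vg^+/\|\vv\|=\sigma t\beta$, where
\begin{equation}\label{Eq:beta}
    \beta:=\frac{1+\eps\,\vq^\Trp\vz-\eps T-\vv^\Trp\mE\vv}{\|\vv\|}\simeq1+\eps Q .
\end{equation}
For small $\vartheta$, we thus have $\sigma^+>0$ and $1/\beta\simeq1-\eps Q$. Since $\mu/\mu^+=1+\eps/4$, the new value of $Y$ is
\begin{equation}\label{Eq:Yplus}
    Y^+=\Big(1+\frac\eps4\Big)^2\,\frac{\vv^\Trp(\mA+\mE)\vv}{\eps\|\vv\|^2}\simeq Y+2\vz^\Trp\mA\vu+T+\frac{\eps Y}2 .
\end{equation}
In particular, $Y^+=Y+O(\vartheta W)$.

\emph{Comparison.} By \eqref{Eq:Gamma}, \eqref{Eq:t}, and \eqref{Eq:beta},
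\begin{align*}
    \frac{\Gamma_k}{\sigma t}&=tP+\frac Yt\simeq P+Y-\eps Y(1+Q)+\eps Y^2,\\
    \frac{\Gamma^+}{\sigma t}&=\frac{P^+}{\beta}+\beta Y^+\simeq P^++Y^+-\eps Q(1+Q)+\eps QY .
\end{align*}
We subtract these relations and insert \eqref{Eq:P}, \eqref{Eq:Pplus}, and \eqref{Eq:Yplus}. This yields
\begin{equation*}
    \frac{\Gamma^+-\Gamma_k}{\sigma t}\simeq-\eps\Big[(Q-Y)^2+Q+\frac Y2\Big]+S,
\end{equation*}
where
\begin{equation*}
    S:=-T-2\eps\,\ve^\Trp\mA\vz+\|\eps\mA\vz\|^2-2\ve^\Trp\mA\vu-\|\mA\vu\|^2 .
\end{equation*}
Young's inequality and \eqref{Eq:Sizes} give
\begin{equation*}
    S\le-T+2\|\eps\mA\vz\|^2+2\|\ve\|^2\le-(1-6\vartheta^2)T+4\vartheta\eps Q\le4\vartheta\eps W .
\end{equation*}
Altogether, $(\Gamma^+-\Gamma_k)/(\sigma t)\le-\eps W/2+C\vartheta\eps W$, which is nonpositive for $\vartheta\le1/(2C)$. Since $\Gamma_k\le2G$, the iteration is successful.
\end{proof}

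As \eqref{Eq:Gamma} is nonincreasing in $\mu$, the inequality $\Gamma^+\le\Gamma_k$ remains true for any larger value of $\mu^+$, and in particular if the parameter is left unchanged.

From now on, $\vartheta$ is a fixed absolute constant for which Lemma~\ref{Lem:Step} and Theorem~\ref{Thm:Mono} hold. To obtain \eqref{Eq:Drift} for nonquadratic functions, we will sometimes assume that, for some $M\ge0$,
\begin{equation}\label{Eq:QSC}
    \nabla^2f(\vx')\preceq\exp(M\|\vx'-\vx\|)\,\nabla^2f(\vx)\qquad\text{for all }\vx,\vx'\in\R^n .
\end{equation}
We call such functions \emph{quasi-self-concordant}; cf.\ \cite{Bach2010,Sun2019}, where logistic and log-sum-exp losses are treated. Quadratics satisfy \eqref{Eq:QSC} with $M=0$. A $\lambda$-strongly convex function with $L_2$-Lipschitz Hessian satisfies it with $M=L_2/\lambda$.

\begin{lemma}[Progress of a cycle]\label{Lem:Cycle}
The sequence $\{f(\vx_k)\}$ is nonincreasing, and every cycle is finite. If a cycle has reference norm $G$, consists of $\nu$ iterations, and decreases $f$ by $D$, then
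\begin{equation}\label{Eq:Cycle}
    \nu^2G^2\le C\gamma D .
\end{equation}
If \eqref{Eq:QSC} holds and the cycle ends with an unsuccessful iteration, then also $G\le Cp^2MD$.
\end{lemma}
\begin{proof}
By convexity, a successful iteration $k$ decreases $f$ by at least $\sigma_{k+1}\|\vd_k\|>0$. If it is followed by another quasi-Newton iteration, then \eqref{Eq:Regime} and Lemma~\ref{Lem:Step} bound this decrease from below by $G^2/(128\mu_k)$. The ratio $\gamma/\mu_k$ runs through the values $p+i/4$, $i=0,1,\ldots$ Together with Lemma~\ref{Lem:Grad}, the decrease after $j$ successful iterations is therefore at least
\begin{equation*}
    \frac{G^2}{4\gamma}+\frac{G^2}{128\gamma}\sum_{i=0}^{j-2}\Big(p+\frac i4\Big)\ge\frac{G^2}{\gamma}\Big(\frac14+\frac{j(j-1)}{1024}\Big)\ge2^{-13}\,\frac{(j+2)^2G^2}{\gamma}.
\end{equation*}
Since $f$ is bounded below, the cycle is finite. If it has $j$ successful iterations in total, then $\nu\le j+2$, and \eqref{Eq:Cycle} follows.

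Now let \eqref{Eq:QSC} hold, and let $k$ be a quasi-Newton iteration. By Lemma~\ref{Lem:Step} and the formula for the gradient step, both $\vs_{k-1}$ and $\vd_k$ have norm at most $5G/\mu_k$. Hence $\exp(-a)\mH\preceq\mH^+\preceq\exp(a)\mH$ with $a:=10MG/\mu_k$. If $a\le\vartheta\mu_k/\gamma$, then \eqref{Eq:Drift} holds and the iteration is successful. An unsuccessful iteration thus satisfies $\mu_k^2<10\gamma MG/\vartheta$. As $\gamma/\mu_k\le p\nu$, this gives $\gamma\le Cp^2\nu^2MG$. Multiplying by $G$ and using \eqref{Eq:Cycle}, we obtain $G\le Cp^2MD$.
\end{proof}

By \eqref{Eq:Cycle}, the reference norms tend to zero, and $N(\tau)\le C\gamma\delta_0/\tau^2$. This does not require \eqref{Eq:QSC}. The accelerated bounds come from a more careful count.

\begin{lemma}[Consecutive cycles]\label{Lem:Count}
Consider consecutive cycles with reference norms $G_1,\ldots,G_I\ge\rho>0$, and suppose that $f-\inf f\le\delta$ at the start of the first one. If \eqref{Eq:QSC} holds, they contain at most
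\begin{equation}\label{Eq:Count}
    C\left[\frac{\sqrt{\gamma\delta}}{\rho}+p^2\ln\frac{2G_1}{\rho}+p^3\,\frac{\sqrt{\gamma M}\,\delta}{\rho^{3/2}}\right]
\end{equation}
iterations. If they contain no unsuccessful iteration, then \eqref{Eq:QSC} is not needed and the last term can be omitted.
\end{lemma}
\begin{proof}
Let $\nu_i$ and $D_i$ be the length and the decrease of cycle $i$, so that $\sum_iD_i\le\delta$. We divide the cycles into three classes according to how they end.
\begin{itemize}[nosep]
\item Class $\mathcal G$ ends with the test in Step~1. Here $\nu_i=1$ and $G_{i+1}\le G_i\exp(-1/(4p^2))$ by Lemma~\ref{Lem:Grad}.
\item Class $\mathcal H$ ends with the test in Step~2. Here $G_{i+1}<G_i/2$.
\item Class $\mathcal U$ ends in Step~3u. Here $G_{i+1}\le2G_i$ by \eqref{Eq:Regime}.
\end{itemize}
Put $U:=\sum_{i\in\mathcal U}G_i^{-2}$. Then $U=0$ if $\mathcal U$ is empty. Under \eqref{Eq:QSC}, Lemma~\ref{Lem:Cycle} gives $U\le Cp^2M\delta/\rho^3$. Next,
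\begin{equation*}
    \rho^{-2}\ge\sum_{i<I}\big(G_{i+1}^{-2}-G_i^{-2}\big)\ge3\sum_{i\in\mathcal H,\,i<I}G_i^{-2}-U,
\end{equation*}
so that $\sum_{i\in\mathcal H}G_i^{-2}\le2\rho^{-2}+U$. By \eqref{Eq:Cycle} and the Cauchy--Schwarz inequality,
\begin{equation*}
    |\mathcal U|\le\sum_{i\in\mathcal U}\nu_i\le C\sqrt{\gamma\delta U},\qquad
    \sum_{i\in\mathcal H}\nu_i\le C\Big(\frac{\sqrt{\gamma\delta}}\rho+\sqrt{\gamma\delta U}\Big).
\end{equation*}
Finally, $\rho\le G_I\le G_1\,2^{|\mathcal U|}\exp\big(-(|\mathcal G|-1)/(4p^2)\big)$, whence $|\mathcal G|\le1+4p^2\big(\ln(G_1/\rho)+|\mathcal U|\big)$. Adding the three contributions proves both claims.
\end{proof}

\begin{theorem}[Global complexity]\label{Thm:Global}
Let Assumptions~\ref{Asm:f} and \ref{Asm:B} hold, together with \eqref{Eq:Param} and \eqref{Eq:QSC}.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item We have $N(\tau)\le C\big[\sqrt{\gamma\delta_0}/\tau+p^2\ell_\tau+p^3\sqrt{\gamma M}\,\delta_0/\tau^{3/2}\big]$.
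\item If every $\vx$ with $f(\vx)\le f(\vx_0)$ lies within distance $R$ of a minimizer, then
\begin{equation*}
    N(\tau)\le C\Big[\big(1+p^3\sqrt{MR}\big)\sqrt{\gamma R/\tau}+p^2\ell_\tau\Big].
\end{equation*}
\item If $f$ is $\lambda$-strongly convex and $R:=\sqrt{\delta_0/\lambda}$, then
\begin{equation*}
    N(\tau)\le C\Big[\big(\sqrt{\gamma/\lambda}+p^2\big)\ell_\tau+p^3\sqrt{MR\gamma/\lambda}\Big].
\end{equation*}
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) is Lemma~\ref{Lem:Count} with $\rho=\tau$. For the other parts, let $\rho_j:=2^j\tau$ for $0\le j<\lceil\log_2(\|\vg_0\|/\tau)\rceil$. Stage $j$ starts with the first cycle whose reference norm is at most $2\rho_j$. It ends just before the first cycle whose reference norm is at most $\rho_j$, and it may be empty. These $O(\ell_\tau)$ stages cover the run. We apply Lemma~\ref{Lem:Count} to each nonempty stage with $\rho=\rho_j$. The middle term of \eqref{Eq:Count} is then $O(p^2)$.

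In case (b), convexity gives $f(\vx_k)-\inf f\le R\|\vg_k\|$, so we may take $\delta=2R\rho_j$. Stage $j$ has at most $C[(1+p^3\sqrt{MR})\sqrt{\gamma R/\rho_j}+p^2]$ iterations, and we sum the geometric series.

In case (c), we have $f(\vx_k)-\inf f\le\|\vg_k\|^2/(2\lambda)$ and may take $\delta=\min\{\delta_0,2\rho_j^2/\lambda\}$. The first term of \eqref{Eq:Count} is then at most $\sqrt{2\gamma/\lambda}$. For the last term, we split the sum at $\rho_j=\sqrt{\lambda\delta_0}$ into two geometric series and obtain
\begin{equation*}
    \sum_j\min\big\{\delta_0\rho_j^{-3/2},\,2\rho_j^{1/2}/\lambda\big\}\le C\delta_0^{1/4}\lambda^{-3/4}=C\sqrt{R/\lambda}.\qedhere
\end{equation*}
\end{proof}

In the strongly convex case, continuity of the Hessian is enough for the accelerated rate to set in eventually.

\begin{theorem}[Asymptotic rate]\label{Thm:Local}
Let Assumptions~\ref{Asm:f} and \ref{Asm:B} hold, together with \eqref{Eq:Param}, and let $f$ be $\lambda$-strongly convex. Then only finitely many iterations are unsuccessful. Moreover, there is an $N_0$, independent of $\tau$, such that $N(\tau)\le N_0+C(\sqrt{\gamma/\lambda}+p^2)\ell_\tau$.
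\end{theorem}
\begin{proof}
The reference norms tend to zero, and the gradients at the iterates of a cycle have norm at most $2G$. Hence $\vx_k$ converges to the minimizer. In a quasi-Newton iteration, $r\ge\lambda$ and $Y\le15$ imply $\mu_k^2\ge\gamma\lambda/15$. Thus $\eps$ stays away from zero, and $\vd_k\to0$ by Lemma~\ref{Lem:Step}. Continuity of the Hessian now gives $\|\mH^+-\mH\|\to0$. Since $\mH\succeq\lambda\mI$, condition \eqref{Eq:Drift} holds for all large $k$, and the first claim follows from Theorem~\ref{Thm:Mono}.

For the second claim, repeat the proof of Theorem~\ref{Thm:Global}(c), starting after the last unsuccessful iteration and using the second part of Lemma~\ref{Lem:Count}. The earlier iterations and the change of the initial reference norm are absorbed into $N_0$.
\end{proof}

\section{Regularized Quasi-Newton Matrices}\label{Sec:Matrices}

It remains to verify Assumption~\ref{Asm:B}. This is a purely algebraic task. The matrix is rebuilt from the current window in each iteration, so the removal of old pairs needs no separate treatment.

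\subsection{BFGS and PSB with Arbitrary Memory}

The BFGS update and the PSB update \cite{Powell1970} do not change if a pair is rescaled. For a pair $(\vu,\vw)$ with $\|\vu\|=1$, and with $\vb:=\mB\vu$, they are
\begin{align*}
    \operatorname{BFGS}(\mB,\vu,\vw)&=\mB-\frac{\vb\vb^\Trp}{\vu^\Trp\vb}+\frac{\vw\vw^\Trp}{\vu^\Trp\vw},\\
    \operatorname{PSB}(\mB,\vu,\vw)&=\mB+(\vw-\vb)\vu^\Trp+\vu(\vw-\vb)^\Trp-\big(\vu^\Trp(\vw-\vb)\big)\vu\vu^\Trp .
\end{align*}
Replacing $(\mB,\vw)$ by $(\mB+\mu\mI,\vw+\mu\vu)$ leaves $\vw-\vb$ unchanged. The additive and secant forms of L-PSB therefore coincide, as observed in \cite[Rem.~4.2]{Kanzow2023}. The next lemma thus covers the matrices of the methods called \textsf{regLBFGSsec} and \textsf{regLPSB} in that paper, with initial matrix $\gamma\mI$.

\begin{lemma}[L-BFGS and L-PSB]\label{Lem:LBFGS}
The secant forms of L-BFGS and L-PSB satisfy Assumption~\ref{Asm:B} with $K=700m$.
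\end{lemma}
\begin{proof}
Let $(\vs_i,\vy_i)$, $i=1,\ldots,j$, be $\mu$-coherent, and let $700m\mu\le\gamma$. Put
\begin{equation*}
    \vu_i:=\frac{\vs_i}{\|\vs_i\|},\qquad\vw_i:=\frac{\vy_i+\mu\vs_i}{\|\vs_i\|},\qquad\mP_i:=\mI-\vu_i\vu_i^\Trp .
\end{equation*}
Then $\vu_i^\Trp\vw_i\ge\mu$ and $\|\vw_i\|\le2\mu$. Let $\mB^{(i)}$ be the matrix obtained from $(\gamma+\mu)\mI$ after $i$ updates. Whenever it is defined, it is symmetric and satisfies $\mB^{(i)}\vu_i=\vw_i$. We show by induction that it is defined and that
\begin{equation}\label{Eq:Induction}
    \|\mB^{(i)}-\gamma\mP_i\|\le700\,i\mu .
\end{equation}
For $i=j$, this implies \eqref{Eq:AsmB}.

For BFGS, the matrix $\mB^{(1)}-(\gamma+\mu)\mP_1$ equals $\vw_1\vw_1^\Trp/(\vu_1^\Trp\vw_1)$. For PSB, it equals $\vw_1\vu_1^\Trp+\vu_1\vw_1^\Trp-(\vu_1^\Trp\vw_1)\vu_1\vu_1^\Trp$. Its norm is at most $6\mu$ in both cases, so \eqref{Eq:Induction} holds for $i=1$.

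Suppose that \eqref{Eq:Induction} holds for some $i<j$. Then $\|\mB^{(i)}\|\le2\gamma$. The vector $\va:=\vu_{i+1}-\vu_i$ has norm at most $8\mu/\gamma$. Hence $\vb:=\mB^{(i)}\vu_{i+1}=\vw_i+\mB^{(i)}\va$ satisfies $\|\vb\|\le18\mu$ and
\begin{equation*}
    \vu_{i+1}^\Trp\vb=\vu_i^\Trp\vw_i+2\vw_i^\Trp\va+\va^\Trp\mB^{(i)}\va\ge\mu-\frac{160\mu^2}{\gamma}\ge\frac\mu2 .
\end{equation*}
The next BFGS update is therefore defined, and it changes the matrix by at most $648\mu+4\mu$ in norm. The next PSB update changes it by at most $3\|\vw_{i+1}-\vb\|\le60\mu$. Since $\gamma\|\mP_{i+1}-\mP_i\|\le2\gamma\|\va\|\le16\mu$, estimate \eqref{Eq:Induction} follows for $i+1$.
\end{proof}

\subsection{Additive BFGS and SR1 with One Pair}

For $m=1$, the additive forms of BFGS and of the symmetric rank-one (SR1) update are
\begin{equation*}
    \Bh=\gamma\mP+\frac{\vy\vy^\Trp}{\vy^\Trp\vs}+\mu\mI\qquad\text{and}\qquad
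    \Bh=(\gamma+\mu)\mI-\frac{(\gamma\vs-\vy)(\gamma\vs-\vy)^\Trp}{(\gamma\vs-\vy)^\Trp\vs}.
\end{equation*}
The fraction in the first formula is omitted if $\vy=0$.

\begin{lemma}[One pair]\label{Lem:One}
These matrices satisfy Assumption~\ref{Asm:B} with $K=2$.
\end{lemma}
\begin{proof}
Symmetry and the secant equation are immediate. Let $\vz\perp\vs$. For BFGS, we have $\mP(\Bh-\gamma\mI)\vz=\mu\vz+(\vy^\Trp\vz)\mP\vy/(\vy^\Trp\vs)$, which gives \eqref{Eq:AsmB}. For SR1, the inequalities $\|\vy\|\le\mu\|\vs\|\le\gamma\|\vs\|/2$ show that the denominator is at least $\gamma\|\vs\|^2/2$. Thus $\|\mP(\Bh-\gamma\mI)\vz\|\le(\mu+2\mu^2/\gamma)\|\vz\|\le2\mu\|\vz\|$.
\end{proof}

\subsection{Computational Complexity}

For the secant form of L-BFGS, equation \eqref{Eq:Step} is solved by the two-loop recursion \cite{Nocedal1980} in $O(mn)$ operations. For L-PSB, the compact representation in \cite[Sec.~4.3]{Kanzow2023} requires $O(mn+m^3)$ operations. Evaluating $\Gamma$ adds a few inner products. The number of iterations is bounded as follows.

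\begin{theorem}[Accelerated limited memory methods]\label{Thm:Main}
There is an absolute constant $c$ with the following property. Let $f$ satisfy Assumption~\ref{Asm:f}, let $m\ge1$, and run Algorithm~\ref{Alg} with
\begin{equation*}
    \gamma=cL,\qquad\mu_{\max}=L/m^2 .
\end{equation*}
Use the secant form of L-BFGS, or L-PSB, or (if $m=1$) the additive form of BFGS or SR1.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If $f$ is quadratic, then $N(\tau)\le C\big[\sqrt{L\delta_0}/\tau+m^4\ell_\tau\big]$.
\item If $f$ is $\lambda$-strongly convex and $\kappa:=L/\lambda$, then
\begin{equation*}
    N(\tau)\le N_0+C(\sqrt\kappa+m^4)\,\ell_\tau
\end{equation*}
with $N_0$ independent of $\tau$. If the Hessian is $L_2$-Lipschitz, one can take $N_0=Cm^6\sqrt{\kappa L_2}\;\delta_0^{1/4}\lambda^{-3/4}$. In particular, $N_0=0$ for quadratics.
\item If \eqref{Eq:QSC} holds and every $\vx$ with $f(\vx)\le f(\vx_0)$ lies within distance $R$ of a minimizer, then
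\begin{equation*}
    f(\vx_k)-\inf f\le C\big(m^8+m^{12}MR\big)\frac{LR^2}{k^2}\qquad\text{for all }k\ge1 .
\end{equation*}
\end{enumerate}
\end{theorem}
\begin{proof}
Take $c:=\max\{\vartheta^{-2},700^2\vartheta^{-1}\}$. Then $p=cm^2$, and \eqref{Eq:Param} holds by Lemmas~\ref{Lem:LBFGS} and \ref{Lem:One}. Part (a) is Theorem~\ref{Thm:Global}(a) with $M=0$. Part (b) follows from Theorem~\ref{Thm:Local} and from Theorem~\ref{Thm:Global}(c) with $M=L_2/\lambda$.

For (c), note that $\|\vg_0\|^2\le2L\delta_0\le2LR\|\vg_0\|$, so that $\ell_\tau\le C\sqrt{LR/\tau}$. Theorem~\ref{Thm:Global}(b) therefore gives $N(\tau)\le b\sqrt{LR/\tau}$ with $b:=C(m^4+m^6\sqrt{MR})$. Given $k$, put $\tau_k:=b^2LR/k^2$. If $\tau_k<\|\vg_0\|$, then $N(\tau_k)\le k$. In any case, some iterate with index at most $k$ has a gradient of norm at most $\tau_k$. Convexity and the monotonicity of the function values give $f(\vx_k)-\inf f\le R\tau_k$.
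\end{proof}

\section{Final Remarks}\label{Sec:Final}

Regularization was introduced into limited memory methods as a means of globalization. The results above show that it can also yield accelerated rates. The underlying relation between successive directions is the inequality $\Gamma_{k+1}\le\Gamma_k$. It takes over the role which conjugacy plays in the analysis of CG, but it is not an orthogonality relation. Consecutive steps within a cycle are in fact nearly parallel. The inequality is also not specific to BFGS, since PSB satisfies it as well.

Our analysis treats the older pairs as a perturbation. On quadratics, they do not affect the leading term of the bound, but we have not shown that they help. The absolute constants are large, and we have neither optimized them nor tested the method numerically.

Three cases are not covered. The first is the additive form of L-BFGS with $m\ge2$, which is the principal method of \cite{Kanzow2023}. Its denominators are not bounded below by a multiple of $\mu$, so the proof of Lemma~\ref{Lem:LBFGS} does not apply. The second is the customary scaling $\gamma_k=\vy^\Trp\vy/\vy^\Trp\vs$ of the initial matrix. The third is a global accelerated bound for convex functions without any control on the variation of the Hessian.

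\end{document}
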